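# Recovering Hidden Features from Pairwise Similarities with Fewer Samples than Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how many samples it costs a classifier to see counting similarities instead of features. Let $n$ samples have $d$ hidden binary features, obtained from arbitrary prototypes by independent flips whose probabilities are bounded away from 0 and 1. We prove that if $n\ge Cd/\log d$, then with high probability every feature of every sample can be recovered from the similarity matrix, up to reordering and complementing the features. The order $d/\log d$ is optimal. Earlier recovery theorems need at least $d$ samples. It follows that any classifier that treats the features symmetrically can be run from similarities alone, given $O(d/\log d)$ extra unlabeled samples, and we show that this many can be necessary. The result is information-theoretic: the decoder is not computationally efficient.

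## 1. Similarities and Hidden Features

A similarity-based classifier is told how alike two samples are, but not in what respects. Local similarity discriminant analysis (local SDA) was tested on data of this kind [Cazzanti & Gupta, 2007]. Each sample was a randomly perturbed copy of a binary prototype, and the classifier received only the *counting similarity*, the number of features on which two samples agree. Its authors observed that their centroids, which must be training samples, deteriorate as the number of features grows. On voting data they also compared against naive Bayes, which reads the features. Both points raise a basic question: how much is lost when features are replaced by similarities?

Code the features as $\pm1$, and let the samples be the rows of an $n\times d$ sign matrix $\mathbf X$. The counting similarity is $s(x,z)=(d+\langle x,z\rangle)/2$, so the data amount to $\mathbf X\mathbf X^T$. This matrix does not change if $\mathbf X$ is replaced by $\mathbf X\Pi$ for a signed permutation matrix $\Pi$. We call such matrices *equivalent*.

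Fix $0<p\le 1/2$. A random sign vector or matrix is *$p$-perturbed* if its entries are independent and each takes both values with probability at least $p$. The probabilities are unknown and may differ from entry to entry. Once we condition on the prototype of each sample, this covers the simulation of Cazzanti and Gupta, with $p=1/30$ and any number of prototypes.

When $n<d$, the similarity matrix typically has full rank, so its column space says nothing about the features. We show that $\mathbf X$ can nevertheless be recovered up to equivalence once $n\ge C_p\,d/\log d$. The same holds for Tversky's possibly asymmetric contrast similarity
$$\theta|x\cap z|-\alpha|x\setminus z|-\beta|z\setminus x|,\qquad \theta>0,\ \alpha,\beta\ge0,$$
on subsets of $d$ features [Tversky, 1977]. Its diagonal gives $|x|$, after which its other entries give $|x\cap z|$ and hence the counting similarity.

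The proof sets aside a block $X$ of $r=O(d/\log d)$ reference samples. If a rival block $Z$ is to explain the data, every further sample $x$ must satisfy $Xx=Zz$ for some sign vector $z$. The correspondence $x\mapsto z$ preserves additive relations, and we prove that such maps essentially copy coordinates. As a result, only $2^{O(Kr)}$ rivals pass the test of a fresh sample with probability about $2^{-K}$. Thus $O(r)$ fresh samples eliminate these rivals for all large $K$ at once.

Section 2 reviews earlier work. Section 3 defines the decoder, and Section 4 proves the rigidity results. Section 5 proves the recovery theorem, its consequence for classification, and the lower bounds. Section 6 lists what remains open.

## 2. Prior Research in Recovering Features from Similarities

Inferring binary features from similarities goes back to additive clustering [Shepard & Arabie, 1979]. The exact recovery theorems known to us all need $n\ge d$. For uniform features and $n$ slightly larger than $d$, the span of the feature columns usually contains no other sign vectors [Odlyzko, 1988, Kahn et al., 1995]. This makes binary factorizations unique [Slawski et al., 2013]. Related guarantees hold for overlapping clusters [Huleihel et al., 2019] and sparse features [Chen et al., 2022]. With order $d^2$ samples, the entrywise products of the columns are typically linearly independent, and recovery takes polynomial time [Kueng & Tropp, 2021]. We use this independence condition in our last step.

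Noisy factorization with $d$ proportional to $n$ has been studied by methods of statistical physics [Barbier et al., 2025]. Hypercube coordinates can also be recovered in a different model, where one observes a sparse set of edges of the cube [Buhai et al., 2026].

The scale $d/\log d$ is familiar from coin weighing, where that many inner products with *known* vectors determine one unknown binary vector [Erdős & Rényi, 1963]. In our problem no vector is known. Learners that depend only on inner products can need order $d$ samples to find a single relevant feature [Ng, 2004, Warmuth & Vishwanathan, 2005]. Our results show that this bound does not carry over to perturbed binary data.

We use two substantial published results. Logarithms and entropies are to base 2, and $\oplus$ denotes addition over $\mathbb F_2$.

**Fact A** (entropic polynomial Freiman–Ruzsa theorem [Gowers et al., 2025]): Let $g,g'$ be i.i.d. in $\mathbb F_2^N$ with $H(g\oplus g')-H(g)\le\Delta$. There is a subspace $\Gamma$ such that, for $U$ uniform on $\Gamma$ and independent of $g$,
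$$2H(g\oplus U)-H(g)-H(U)\le 11\Delta .$$

**Fact B** (control by two points [Talagrand, 1995, Theorem 3.1.1]): Let $\omega$ have independent coordinates, and let $\mathcal F$ be a set of outcomes. Let $f(\omega)$ be the minimum, over $\omega',\omega''\in\mathcal F$, of the number of $l$ with $\omega_l\notin\{\omega'_l,\omega''_l\}$. Then $E\,2^{f(\omega)}\le P(\mathcal F)^{-2}$.

The first half of the proof of Lemma 1 adapts an argument of Rao and Yehudayoff [2022]. Its second half is a double count in the spirit of Ferber et al. [2021]. The passage from a biased trilinear form to a space of low-rank matrices in Lemma 3 follows the approach of Lampert [2024].

## 3. The Decoder

Throughout, $d$ is sufficiently large in terms of $p$, and implied constants depend only on $p$. Put
$$r=\lceil 20d/\log d\rceil,\qquad K_0=\lceil d^{1/20}\rceil,$$
and fix a prime $q\in[d^{1/50},2d^{1/50}]$. We write $X_l$ for column $l$ of $X$, $X_R$ for its restriction to a set $R$ of rows, and $\circ$ for the entrywise product.

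An integer matrix $W$ with $m$ columns is *$K$-degenerate* if $Wx$ takes the same value for at least $2^{m-K}$ vectors $x\in\{\pm1\}^m$. We use three simple properties.

- Deleting columns preserves $K$-degeneracy, because the deleted coordinates can be fixed at their most frequent values.
- When matrices are placed side by side, their values of $K$ add. Hence replacing $j$ columns raises $K$ by at most $j$.
- A $K$-degenerate matrix has rank at most $K$, because an affine space of dimension $t$ contains at most $2^t$ sign vectors.

The rank bound is vacuous when $K\ge r$. The following lemma remains useful for $K$ up to a constant multiple of $d$.

**Lemma 1:** Let $W$ be an $r\times m$ matrix, $m\le d$, with independent integer entries. Suppose each entry lies in any given residue class modulo $q$ with probability at most $\alpha$, where $1/3\le\alpha\le1$. Then for $K\ge K_0$,
$$P(W\text{ is }K\text{-degenerate})\le \alpha^{rm}\,2^{O(Kr)}.$$
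In particular, at most $2^{O(Kr)}$ matrices in $\{0,\pm2\}^{r\times d}$ are $K$-degenerate.

**Proof:** Fix $\mathcal S\subseteq\{\pm1\}^m$ with $|\mathcal S|\ge2^{m-K}$, and let $x$ be uniform on $\mathcal S$. Call $w\in\mathbb Z^m$ *exceptional* if $\langle w,x\rangle$ takes some value with probability above $2/q$. We first show that each row $w$ of $W$ satisfies
$$P(w\text{ is exceptional})\le\alpha^m2^{O(K)}.\tag{1}$$

By Fourier inversion modulo $q$, an exceptional $w$ has $|E\zeta^{\langle w,x\rangle}|>1/q$ for some $q$th root of unity $\zeta\ne1$. Fix $\zeta$ and $w$, and define
$$g_l=E\big[\zeta^{\sum_{i>l}w_ix_i}\,\big|\,x_1,\dots,x_l\big].$$
Given $x_{<l}$, let $\pi_\pm$ be the probabilities of $x_l=\pm1$, and let $g^\pm$ be the corresponding values of $g_l$. Then
$$|g_{l-1}|^2=\pi_+|g^+|^2+\pi_-|g^-|^2-\pi_+\pi_-\,|\zeta^{2w_l}g^+-g^-|^2.\tag{2}$$
Distinct $q$th roots of unity are at least $4/q$ apart. So $|\zeta^{2w_l}g^+-g^-|\ge(2/q)\max|g^\pm|$ for all but at most one residue of $w_l$. Call that residue *predicted*, taking 0 if there is none. It depends only on $x_{<l}$ and $w_{>l}$.

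Call $l$ *balanced* if $\min\pi_\pm\ge1/4$. Call it a *miss* if it is balanced and $w_l$ does not have the predicted residue. By (2), we always have $|g_{l-1}|^2\le E[|g_l|^2\mid x_{<l}]$, and at a miss this improves by the factor $e^{-1/(2q^2)}$. For fixed $w$, whether $l$ is a miss is determined by $x_{<l}$. Since $g_m=1$, iteration gives
$$|E\zeta^{\langle w,x\rangle}|^2\le E_x\,e^{-T/(2q^2)},\tag{3}$$
where $T=T(w,x)$ is the number of misses.

Let $b(x)$ count the unbalanced coordinates. The quantity $\gamma_l=(\sqrt{\pi_+}+\sqrt{\pi_-})/\sqrt2$ is at most 1, and is at most $0.97$ when $l$ is unbalanced. By successive conditioning,
$$E\prod_l\gamma_l^{-1}\big(2P(x_l\mid x_{<l})\big)^{-1/2}=1.$$
Also $\prod_l 2P(x_l\mid x_{<l})=2^m/|\mathcal S|\le2^K$. Hence $E\,0.97^{-b}\le2^{K/2}$, and so $P(b>40K)\le2^{-K}$.

Put $T_0=K/\log d$. Both $2^{-K}$ and $e^{-T_0/(2q^2)}$ are below $1/(4q^2)$. If $|E\zeta^{\langle w,x\rangle}|>1/q$, then (3) therefore gives
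$$P_x(T\le T_0,\ b\le40K)\ge 1/(2q^2).$$
Now fix $x$ with $b(x)\le40K$, and let $w$ be a random row. Specify the set of misses, and reveal $w_m,w_{m-1},\dots,w_1$ in that order. This gives
$$P_w(T\le T_0)\le(d+1)^{T_0}\alpha^{m-40K-T_0}\le\alpha^m2^{O(K)}.$$
Averaging over $x$, applying Markov's inequality and summing over $\zeta$ costs a factor of at most $2q^3\le2^K$. This proves (1).

Next consider tuples $\mathbf x=(x^0,\dots,x^{5r})$ of sign vectors. Let $P_i(\mathbf x)$ be the probability that row $i$ of $W$ has the same inner product with all of them. If the $x^t$ are drawn independently from $\mathcal S$, then (1) and the bound $(2/q)^{5r}\le3^{-d}\le\alpha^m$ give
$$E\,P_i(\mathbf x)\le B:=\alpha^m2^{O(K)},$$
with $B$ independent of $\mathcal S$. Call a tuple *separating* if $P_i(\mathbf x)\le2rB$ for every $i$. At least half of the tuples from any such $\mathcal S$ are separating.

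A $K$-degenerate $W$ is therefore constant on at least $\frac12 2^{(m-K)(5r+1)}$ separating tuples. There are at most $2^{m(5r+1)}$ separating tuples, and $W$ is constant on each with probability at most $(2rB)^r$. Markov's inequality bounds the probability of degeneracy by $2^{1+K(5r+1)}(2rB)^r$, as claimed. For the last assertion, take uniform entries in $\{0,\pm2\}$ and $\alpha=1/3$. ∎

Let $A$ be a sufficiently large constant depending on $p$. An $r\times d$ sign matrix $X$ is *regular* if the following hold for every set $R$ of at least $r-r^{0.9}$ rows and every integer $K\ge K_0$.

- **(R1)** $X_Rv\ne0$ for every nonzero $v\in\{0,\pm1,\pm2\}^d$.
- **(R2)** For every set $J$ of at most $r^{1/3}$ columns, the all-ones vector and the products $X_l\circ X_{l'}$, for $l<l'$ in $J$, are linearly independent on $R$.
- **(R3)** If $X'$ is a sign matrix and $X-X'$ is $K$-degenerate, then $X'$ differs from $X$ in at most $AKr$ entries, and $X'$ has at least $d-AK$ distinct columns up to sign.
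- **(R4)** Let the $m$ columns of $V$ be signed sums over disjoint groups of columns of $X$, each group having at least two members. If $\Xi-V$ is $K$-degenerate for some sign matrix $\Xi$, then $m\le AK$.

Given a similarity matrix, the *decoder* returns any sign matrix that produces it and whose first $r$ rows form a regular matrix. It needs no knowledge of the distribution beyond $p$.

We will generate a $p$-perturbed vector as follows. Put each coordinate in a random set $I$, independently with probability $2p$. Give the coordinates in $I$ fair signs, and give the others independent signs with suitable biases. We call $I$ the *fair set*.

**Lemma 2:** A $p$-perturbed $r\times d$ matrix is regular with probability $1-2^{-\Omega(r)}$.

**Proof:** There are only $2^{o(r)}$ choices of $R$ and $J$, so we may fix them. Note that $|R|\ge r/2$.

For (R1), let $v$ have $t$ nonzero entries. A row is orthogonal to $v$ with probability at most $1-p$. This probability is also $O(t^{-1/2})$, by the Littlewood–Offord inequality [Erdős, 1945] applied on the fair set. The vectors with $t\le\sqrt d$ contribute at most $2^{o(r)}(1-p)^{r/2}$. The others contribute at most
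$$5^d\,O(d^{-1/4})^{r/2}\le5^d\,2^{-(2.5-o(1))d}=2^{-\Omega(d)}.$$

For (R2), a nonzero multilinear polynomial of degree at most two is nonzero at a $p$-perturbed vector with probability at least $p^2$. To see this, fix the variables outside one monomial of top degree. The vectors $(1,(x_lx_{l'})_{l<l'\in J})$ have dimension $D\le r^{2/3}$. Until they span their space, each new row enlarges their span with probability at least $p^2$. The failure probability is thus at most $(r+1)^D(1-p^2)^{|R|-D}=2^{-\Omega(r)}$.

For (R3), Lemma 1 leaves $2^{O(Kr)}$ choices of $W=X-X'$. Fix one. The matrix $X$ must equal $W/2$ on the support of $W$. If that support exceeds $AKr$, this has probability at most $(1-p)^{AKr}$. If $X-W$ has too few distinct columns, then more than $AK$ of its columns repeat an earlier column up to sign. There are at most $(2d+1)^d\le2^{Kr}$ such patterns, each with probability at most $(1-p)^{AKr}$.

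For (R4), fix the groups and signs, again in at most $(2d+1)^d$ ways. Let $\Xi$ be uniform and independent of $X$. A signed sum of two entries of $X$ takes each of the values $-2,0,2$ with probability at least $p^2$. Conditioning on the other members of each group shows that Lemma 1 applies to $\Xi-V$ with $\alpha=(1-p^2)/2$. Multiplying by the number $2^{rm}$ of matrices $\Xi$, the probability that some $\Xi$ works is at most $(1-p^2)^{rm}2^{O(Kr)}$.

For large $A$, the failure probabilities for (R3) and (R4), summed over $K$, are $2^{-\Omega(r)}$. ∎

## 4. Rigidity

Call a map $F$ between sets of integer vectors *additive* if $x^1+x^2=x^3+x^4$ implies $F(x^1)+F(x^2)=F(x^3)+F(x^4)$. This is a Freiman homomorphism of order two. For our application it is essential that the loss in the next lemma is linear in $K$.

**Lemma 3:** Let $\mathcal A\subseteq\{0,1\}^m$ have at least $2^{m-K}$ elements, and let $F:\mathcal A\to\{0,1\}^d$ be additive. There is a set $\mathcal A'\subseteq\mathcal A$ with at least $2^{m-10^4K}$ elements on which every coordinate of $F(x)$ is a constant, some $x_l$, or some $1-x_l$.

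**Proof:** *Step 1: common information.* Let $x,x'$ be independent and uniform on a subset of $\mathcal A$ with at least $2^{m-k}$ elements, and put $u=x\oplus x'$. Let $\sigma$ be the restriction of $x$ to $\{l:u_l=0\}$, and $\tau$ its restriction to $\{l:u_l=1\}$.

The pair $(u,\sigma)$ determines $x+x'$, and hence $F(x)+F(x')$. The pair $(u,\tau)$ determines $x-x'$, and hence $F(x)-F(x')$. We have
$$H(x\mid u)=H(x,x')-H(u)\ge m-2k,$$
while $H(\sigma\mid u)+H(\tau\mid u)\le m$. Thus $I(\sigma;\tau\mid u)\le2k$. It follows that
$$H(\psi\mid u)\le2k\quad\text{if $\psi$ is both a function of $(u,\sigma)$ and a function of $(u,\tau)$.}\tag{4}$$

*Step 2: linearity modulo two.* Apply (4) on all of $\mathcal A$ to $\psi=F(x)\oplus F(x')$. For $g=(x,F(x))$ and $g'=(x',F(x'))$, it gives
$$H(g\oplus g')-H(g)\le(m+2K)-(m-K)=3K.$$
Take $\Gamma$ and $U$ from Fact A. The quantities $H(g\oplus U)-H(g)$ and $H(g\oplus U)-H(U)$ are nonnegative, so each is at most $33K$. The first bound gives $|\Gamma|\le2^{m+33K}$. The second says that $g$ modulo $\Gamma$ has entropy at most $33K$. Hence some coset of $\Gamma$ contains at least $2^{m-34K}$ points of the graph of $F$.

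The projection of $\Gamma$ onto the first $m$ coordinates therefore has a kernel of size at most $2^{67K}$. So the coset is covered by at most $2^{67K}$ graphs of affine maps over $\mathbb F_2$. Putting $k=101K$, we obtain
$$F(x)=Mx\oplus a\quad\text{on a set }\mathcal A_1\subseteq\mathcal A\text{ with }|\mathcal A_1|\ge2^{m-k}.$$
In the rest of this proof, matrices and ranks are over $\mathbb F_2$.

*Step 3: $M$ often respects products.* Consider the bilinear map
$$\beta(u,x)=(Mu)\circ(Mx)\ \oplus\ M(u\circ x).$$
Draw $x,x'$ from $\mathcal A_1$ as in Step 1. Let $y=M(u\circ x)$, a function of $(u,\tau)$, and let $y'=Mx\oplus y$, a function of $(u,\sigma)$. Then $y\oplus y'=F(x)\oplus a$.

- If $(Mu)_j=0$, then $\beta_j=y_j$. Here $F_j(x)=F_j(x')$, so $(u,\sigma)$ determines $F_j(x)$ and therefore also $y_j$.
- If $(Mu)_j=1$, then $\beta_j=y'_j$. Here $F_j(x)\ne F_j(x')$, so $(u,\tau)$ determines $F_j(x)$ and therefore also $y'_j$.

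Thus (4) gives $H(\beta(u,x)\mid u)\le2k$. Let $\rho(u)$ be the rank of $\beta(u,\cdot)$. Since $H(x\mid u)\le H(\beta\mid u)+m-E\rho(u)$, we get $E\rho(u)\le4k$. Also $H(u)\ge m-k$. By Jensen's inequality, the number of zeros of $\beta$ in $\mathbb F_2^m\times\mathbb F_2^m$ is
$$\sum_u2^{m-\rho(u)}\ge2^{H(u)+m-E\rho(u)}\ge2^{2m-5k}.$$

*Step 4: a space of low-rank forms.* For $w\in\mathbb F_2^d$, let $B_w=\langle w,\beta\rangle$. The average of $(-1)^{B_w(u,x)}$ over all $w,u,x$ equals the density of zeros of $\beta$. It also equals the density of
$$\mathcal N=\{(w,x):B_w(\cdot,x)=0\}.$$
For $(w,x)$ uniform on $\mathcal N$, we therefore have $H(x\mid w)\ge m-5k$ and $H(w\mid x)\ge d-5k$. Given $w$, the vector $x$ is uniform on the kernel of $B_w$. Given $x$, the vector $w$ is uniform on a subspace. By averaging, one of these subspaces $\mathcal W$ satisfies
$$\operatorname{codim}\mathcal W+E_{w\in\mathcal W}\operatorname{rank}B_w\le10k.$$

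By Gaussian elimination, there is a set $J$ of $\operatorname{codim}\mathcal W$ coordinates such that $\mathcal W$ has a basis $(w^j)_{j\notin J}$, where $w^j$ agrees outside $J$ with the $j$th unit vector. Put
$$c^j=M^Tw^j,\qquad Q_j=c^j(c^j)^T\oplus\operatorname{diag}(c^j).$$
The matrix $Q_j$ is the adjacency matrix of the complete graph on the support of $c^j$.

On the subspace $\mathcal U=\{x:(Mx)_J=0\}$ we have $\langle c^j,x\rangle=(Mx)_j$. Hence $B_{w^j}$ agrees with $Q_j$ on $\mathcal U\times\mathcal U$. A form that vanishes on $\mathcal U\times\mathcal U$ has rank at most $2|J|$. So for independent fair bits $t_j$, the matrix $Q=\bigoplus_jt_jQ_j$ satisfies
$$E\operatorname{rank}Q\le E_{w\in\mathcal W}\operatorname{rank}B_w+2|J|\le20k.\tag{5}$$

*Step 5: removing a few coordinates.* Start with $S=\emptyset$. While some $c^j$ has at least two nonzero coordinates outside $S$, add those coordinates to $S$. Let $S_i$ be the set added at step $i$, and let $j_i$ be the index used. Let $Q^{(i)}$ be the principal submatrix of $Q$ on $S_i\cup S_{i+1}\cup\cdots$.

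Changing $t_{j_i}$ changes $Q^{(i)}$ only in its $S_i\times S_i$ block, by a matrix of rank at least $|S_i|-1\ge|S_i|/2$. In both versions of $Q^{(i)}$, pivot on the same maximal invertible submatrix of $Q^{(i+1)}$. The two Schur complements differ by that matrix, so their ranks sum to at least $|S_i|/2$. Consequently,
$$E\operatorname{rank}Q^{(i)}\ge E\operatorname{rank}Q^{(i+1)}+|S_i|/4.$$
With (5), this gives $|S|\le80k$.

Let $\mathcal A'$ be the part of $\mathcal A_1$ on which $(x_S,(Mx)_J)$ takes its most frequent value. Then $|\mathcal A'|\ge2^{m-91k}\ge 2^{m-10^4K}$. On this set, $F_j$ is constant for $j\in J$. For $j\notin J$, it equals $\langle c^j,x\rangle$ plus a constant modulo two, and $c^j$ has at most one nonzero coordinate outside $S$. ∎

For a sign matrix $Z$, write $\mathcal C(Z)=\{Zz:z\in\{\pm1\}^d\}$. These are the vectors of inner products that a new sample can have with the rows of $Z$. Equivalent matrices have the same set $\mathcal C$.

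**Lemma 4:** Let $X$ and $Z$ be regular, let $x$ be a $p$-perturbed vector, and let $K\ge K_0$. If $P(Xx\in\mathcal C(Z))\ge2^{-K}$, then $X-Z\Pi$ is $O(K)$-degenerate for some signed permutation $\Pi$. If $p=1/2$, the sign matrix $Z$ need not be regular.

**Proof:** Let $\mathcal A=\{x:Xx\in\mathcal C(Z)\}$, and define the sign vector $F(x)$ on $\mathcal A$ by $Xx=ZF(x)$. By (R1) for $Z$, the map $F$ is well defined and additive. By (R1) for $X$, it is injective.

Call a set $I$ of coordinates *rich* if, for some values of the coordinates outside $I$, the corresponding section of $\mathcal A$ has density at least $2^{-K-1}$ in $\{\pm1\}^I$. The fair set of $x$ is rich with probability at least $2^{-K-1}$. By Fact B and Jensen's inequality, the fair set is covered by two rich sets apart from an expected number of at most $2K+2$ coordinates.

We can couple $h=\lceil1/(2p)\rceil$ copies of the fair set so that they cover all coordinates. To do so, give each coordinate a uniform point on a circle of length one, and cover the circle by $h$ arcs of length $2p$. Hence some $2h$ rich sets cover all but $O(K)$ coordinates.

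Fix one of these sets $I$, and apply Lemma 3 to its section after recoding signs as bits. On a subset of density $2^{-O(K)}$, each $F_j(x)$ is constant or equals $\pm x_l$ for some $l\in I$. Assign each nonconstant $j$ to one such $l$. Let $V_l$ be the correspondingly signed sum of the columns $Z_j$ assigned to $l$. The equation $Xx=ZF(x)$ shows that $\sum_{l\in I}(X_l-V_l)x_l$ is constant on the subset. Thus $(X_l-V_l)_{l\in I}$ is $O(K)$-degenerate.

Since $F$ is injective, a point of the subset is determined by the coordinates $l$ that receive a column. So only $O(K)$ coordinates receive none. By (R4) for $Z$, only $O(K)$ coordinates receive two or more. For every other $l\in I$, the vector $V_l$ is a signed column of $Z$.

Repeat this for all $2h$ rich sets. For all but $O(K)$ indices $l$, select one resulting signed column $X'_l=\pm Z_{j(l)}$. For the remaining indices put $X'_l=X_l$. The matrix $X-X'$ consists of zero columns and at most $2h$ blocks that are $O(K)$-degenerate, so it is $O(K)$-degenerate.

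By (R3) for $X$, the indices $j(l)$ take $d-O(K)$ distinct values. Some $Z\Pi$ therefore agrees with $X'$ outside $O(K)$ columns. This proves the first claim.

Now let $p=1/2$ and let $Z$ be any sign matrix. For each $x\in\mathcal A$, choose one $z$ with $Xx=Zz$. By (R1) for $X$, the reverse map $z\mapsto x$ is well defined, injective and additive on at least $2^{d-K}$ chosen points.

By Lemma 3, on $2^{d-O(K)}$ of these points each $x_l$ is constant or equals $\epsilon_lz_{j(l)}$ for a sign $\epsilon_l$. By injectivity, there is a set $L$ of $d-O(K)$ indices with distinct $j(l)$. Fix the coordinates of $x$ outside $L$, and those of $z$ outside $j(L)$, at their most frequent joint value. This shows that $(X_l-\epsilon_lZ_{j(l)})_{l\in L}$ is $O(K)$-degenerate. Completing the matching to a signed permutation adds $O(K)$ columns. ∎

## 5. Exact Recovery

**Theorem 1:** For each $p\in(0,1/2]$ there is a constant $C_p$ with the following property. Let $\mathbf X$ be any $p$-perturbed $n\times d$ matrix with $n\ge C_p\,d/\log d$. With probability $1-2^{-\Omega(d/\log d)}$, the decoder applied to $\mathbf X\mathbf X^T$ returns a matrix equivalent to $\mathbf X$. If $p=1/2$, then with the same probability *every* $n\times d$ sign matrix $\mathbf Z$ with $\mathbf Z\mathbf Z^T=\mathbf X\mathbf X^T$ is equivalent to $\mathbf X$.

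**Proof:** Let $X$ consist of the first $r$ rows of $\mathbf X$. By Lemma 2, we may condition on a regular $X$. The other rows $x^{r+1},\dots,x^n$ remain independent and $p$-perturbed.

A *rival* is a regular $r\times d$ sign matrix $Z$, or any $r\times d$ sign matrix when $p=1/2$. It *survives* if $Xx^i\in\mathcal C(Z)$ for every $i>r$. Put
$$\phi(Z)=\max_{i>r}P\big(Xx^i\in\mathcal C(Z)\big).$$
Rivals with $\phi(Z)=0$ do not survive. For each integer $K>K_0$, Lemmas 4 and 1 show that the rivals with $2^{-K}\le\phi(Z)<2^{1-K}$ form at most $2^{cKr}$ equivalence classes, where $c$ depends only on $p$. Each class survives with probability at most $2^{-(K-1)(n-r)}$.

Choose $C_p$ so that $n-r\ge(2c+2)r$. The total probability that one of these classes survives is then at most $\sum_{K>K_0}2^{-Kr}\le2^{-r}$. We may therefore assume that every survivor has $\phi(Z)\ge2^{-K_0}$.

Let $\mathbf Z$ be a sign matrix with $\mathbf Z\mathbf Z^T=\mathbf X\mathbf X^T$ whose first $r$ rows form a rival $Z$. Its rows $z^i$ satisfy $Zz^i=Xx^i$, so $Z$ survives. By Lemma 4, after replacing $\mathbf Z$ by an equivalent matrix, $W=X-Z$ is $O(K_0)$-degenerate. It has rank $O(K_0)$ and, by (R3), only $O(K_0r)$ nonzero entries.

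Let $J$ be the set of columns of $W$ with more than $r^{3/4}$ nonzero entries. Then $|J|=O(K_0r^{1/4})\le r^{1/3}$. The other columns are spanned by $O(K_0)$ of their number, so they vanish outside a common set of $O(K_0r^{3/4})\le r^{0.9}$ rows. Let $R$ be the remaining rows.

On $R$, the matrices $X$ and $Z$ agree outside $J$. Restricting all columns to $R$, we obtain
$$\sum_{l\in J}X_lX_l^T=\sum_{l\in J}Z_lZ_l^T.\tag{6}$$
The two sides have the same column space, so each $Z_j$ with $j\in J$ has the form $\sum_{l\in J}a_lX_l$. Square this identity entrywise. By (R2), $a_la_{l'}=0$ for $l\ne l'$, and $\sum_l a_l^2=1$. Thus $Z_j=\pm X_l$ on $R$ for some $l\in J$.

The same squaring argument shows that the columns $X_l$, $l\in J$, are linearly independent on $R$. By (6), each then occurs exactly once among the $\pm Z_j$. After another signed permutation, we have $Z_R=X_R$.

Finally, every row $i\le n$ satisfies $X_Rx^i=Z_Rz^i=X_Rz^i$. By (R1), $x^i=z^i$. ∎

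Call a feature-based classifier *symmetric* if the distribution of its prediction is unchanged when one signed permutation is applied to all training and test samples. Naive Bayes is an example.

**Corollary:** Let the samples be i.i.d. from any mixture of $p$-perturbed distributions, with arbitrary conditional label probabilities. For every symmetric feature-based classifier, there is a similarity-based classifier whose error rate differs from it by at most $2^{-\Omega(d/\log d)}$. It uses the same labeled samples and $O(d/\log d)$ additional unlabeled samples.

**Proof:** Given their mixture components, the labeled, unlabeled and test samples form a $p$-perturbed matrix. Decode it by Theorem 1 and run the feature-based classifier. ∎

The next theorem shows that the order $d/\log d$ cannot be improved, either for recovery or for classification.

**Theorem 2:** Let all features be independent fair signs.

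(a) Fix $\varepsilon>0$. If $\log^2d\le n\le(4-\varepsilon)d/\log d$, every decoder recovers $\mathbf X$ up to equivalence with probability $o(1)$.

(b) Let the class label be the first feature. A symmetric feature-based classifier with $n$ training samples achieves error at most $d\,2^{1-n}$. The error $L$ of every similarity-based classifier with $n$ training samples satisfies
$$h_2(L)\ge1-\Big(\tfrac12+o(1)\Big)\frac{n\log d}{d},$$
where $h_2$ is the binary entropy. In particular, $L\to1/2$ when $n=o(d/\log d)$.

**Proof:** For (a), Hoeffding's inequality shows that, with probability $1-o(1)$, all off-diagonal entries of $\mathbf X\mathbf X^T$ have magnitude at most $\sqrt d\log d$. The number of such similarity matrices is at most
$$(3\sqrt d\log d)^{n^2/2}\le2^{(1-\varepsilon/4+o(1))nd}.$$
For each of them, a decoder's answer is correct for at most $2^dd!=2^{o(nd)}$ of the $2^{nd}$ equally likely feature matrices.

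For (b), the feature-based classifier picks at random a signed feature that agrees with all training labels. A wrong one is available with probability at most $d\,2^{1-n}$.

Give the similarity-based classifier the whole training matrix $\mathbf X$, which includes the labels. All it learns about the test sample $x$ is $\mathbf Xx$. The coordinates of $x$ are independent and the columns of $\mathbf X$ are exchangeable, so
$$d\cdot I(x_1;\mathbf Xx\mid\mathbf X)\le H(\mathbf Xx\mid\mathbf X)\le n\,H\big(\mathrm{Bin}(d,\tfrac12)\big)=\Big(\tfrac12+o(1)\Big)n\log d.$$
Fano's inequality gives the claim. ∎

## 6. Discussion

For perturbed binary data, the worst-case statistical cost of seeing only counting similarities is $\Theta(d/\log d)$ additional samples, and these samples need no labels. Beyond that sample size, a generative method such as SDA is no longer forced by its input to choose centroids among the training samples. In principle it can fit them anywhere in the feature space.

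We have not determined the constant. The $C_p$ from our proof is very large, so Theorem 1 gives no guarantee for a few hundred features. For uniform features, we conjecture that the constant 4 in Theorem 2(a) is sharp. For $p<1/2$ we prove recoverability, but uniqueness only among matrices with a regular reference block.

The decoder is an exhaustive search, and there is a wide gap between $d/\log d$ and the order $d^2$ samples used by the efficient method of Kueng and Tropp [2021]. The proof also relies on exact similarities and equally weighted binary features. We leave open the cases of noisy similarities, larger alphabets, and features with unknown weights.
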